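# A Characterization of the Limit Shapes Formed by Swarms of Memoryless, Non-Communicating Grid Robots with a Common Compass and a Constant Sensing Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which shapes can emerge from a large swarm of identical robots that have no memory, exchange no messages, and sense only the relative positions of nearby robots. The robots stand on the square grid, share a compass, sense without error, and move one at a time to free points that they can sense. We prove that a compact set of positive diameter is, up to scale and translation, the limit shape of some controller as the number $N$ of robots grows if and only if it is connected and limit-computable. The sensing range may depend on the shape, but not on $N$. Our controllers are deterministic. For all large $N$, they reach their final pattern and stop within polynomially many moves, from every connected configuration and under every order of activation, without collisions or separation. We also give a single controller that can form a magnified, regularly sampled copy of any polyomino, with the number of robots as its only input. Among controllers that converge in polynomially many moves, the number of robots that it needs is optimal up to a polynomial.

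## 1 Introduction

A reactive robot is a lookup table from observations to actions. Coppola et al. (2018) asked how to fill in this table so that a swarm settles into a chosen pattern from any connected configuration, without collisions or separation. They gave sufficient conditions under which random safe moves succeed, and demonstrated them with up to nine robots. Their method needs a global search to check that the final pattern is unique, and it gives no bound on the convergence time.

This paper studies what happens when the swarm grows and the robots stay the same. Which global shapes can a fixed table produce, and can it produce them quickly? One might expect very few. A robot cannot hold a coordinate, count the swarm, or remember the phase of an algorithm. Information can be stored in the spacing of the robots, but the initial spacing is arbitrary, so any such information may be false.

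We show that, at the macroscopic scale, the only obstructions are connectivity and computability. For grid robots that share a compass, sense exactly, and move one at a time, we prove three results.

1. **Fast formation (Theorem 2).** Let $A_N$ be polyominoes that can be computed in time $N^\delta$, for a small absolute constant $\delta$. One deterministic controller of constant range forms a magnified copy of $A_N$, for every large $N$, in polynomially many moves.
2. **Characterization (Theorem 3).** The limit shapes of reactive controllers are exactly the connected limit-computable compact sets. Randomness and unlimited time add no further shapes.
3. **A universal controller (Theorem 4).** One fixed table forms a magnified copy of any polyomino, which is selected by the number of robots alone.

A copy has three or four robots in each box of a fixed size. The sensing range is a large constant, and an action may cover several grid units within that range. We make no claim about the eight-neighbor sensor used in the experiments of Coppola et al.

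The proof has two main parts. The final pattern contains a locally checkable certificate of its own shape and population, which makes it the only configuration in which all robots rest. Before building it, the swarm collapses into a row and holds a roll call. Accidental arrangements cannot imitate a successful roll call, so only the false information present at the start can set off a wrong construction.

Sect. 2 discusses earlier work and Sect. 3 fixes the model. Sect. 4 constructs the controller and proves convergence, assuming a uniqueness property that Sect. 5 then provides. Sect. 6 derives the characterization and the universal controller. Sects. 7 and 8 cover limitations and open questions.

## 2 Related work and research context

Pattern formation by memoryless robots with unlimited visibility goes back to Suzuki and Yamashita (1999). With limited visibility, Yamauchi and Yamashita (2013) use memory to form patterns that fit in one viewing range. Di Luna et al. (2017) encode a machine in the real-valued positions of a specially arranged group of robots. Hahn et al. (2024) also encode states in positions, and form large patterns with synchronous robots that have no compass. Their robots start within mutual view, receive the pattern as input, and need a precision that increases with $N$. We borrow the idea of storing states in positions, but use a finite table and allow every connected start.

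General shapes can be formed when robots have memory and messages (Rubenstein et al. 2014). Di Luna et al. (2020a) straighten a system of finite-state particles into lines and run a Turing machine on them, a plan that we also follow. The closest result is that of Di Luna et al. (2020b), who form all computable connected shapes, subject to a symmetry condition. They need no compass, sequential activation or magnification. They do need initialized memories, messages, and a start without holes, and their register simulation takes at least exponential time. For particles without memory or messages, specific tasks have been solved, including line formation (Navarra and Piselli 2023) and self-stabilizing leader election under an unfair scheduler (Chalopin et al. 2025). We know of no earlier general shape formation theorem for a fixed memoryless table and arbitrary connected starts.

Several of our tools are classical. Recovery through local checks comes from self-stabilization (Dijkstra 1974; Awerbuch et al. 1991). Square blocks that carry a computation are used by Soloveichik and Winfree (2007) and Durand et al. (2012). The former relate the number of tile types needed for a magnified shape to its Kolmogorov complexity, which inspired Theorem 4. Characterizations of local systems by computability, such as that of Hochman and Meyerovitch (2010), inspired Theorem 3.

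## 3 Problem Definition

A *configuration* is a finite set $X\subset\mathbb Z^2$ of robot positions. Distances are in the maximum norm. Two robots are *neighbors* if their distance is at most the sensing range $R$, and connectivity of configurations refers to this relation. Following Coppola et al. (2018), we impose these constraints.

- **C1:** The robots are identical and anonymous, and no leader is designated.
- **C2:** They have no memory and send no messages.
- **C3:** The only input of the robot at $p$ is its *local state* $(X-p)\cap[-R,R]^2$.

We make the following assumptions.

- **A1:** The initial configuration is connected.
- **A2:** The robots agree on North and East, and sense without error.
- **A3:** An action takes a robot to a free grid point within its sensing range.
- **A4:** One robot moves at a time. No fairness is assumed.

**Definition 1.** A *controller* assigns a set of actions to each local state. It is *deterministic* if each set has at most one element. It is *safe* if, after any action, the mover and its former neighbors form a connected set. A robot is *active* if it has an action, and a configuration is *static* if no robot is active. An *execution* is a maximal sequence of moves by active robots.

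A safe controller keeps the swarm connected, and A3 excludes collisions.

**Definition 2.** Let $P$ be a connected configuration of $N$ robots. A safe controller *forms* $P$ if $P$ is static and, from every connected configuration of $N$ robots, some execution reaches a translate of $P$. It forms $P$ *within $T$ moves* if every execution from every such configuration ends in a translate of $P$ after at most $T$ moves.

The first notion is equivalent to convergence with probability one under uniformly random choices. We use it for the impossibility half of Theorem 3. Our constructions satisfy the second.

**Definition 3.** A *polyomino* is a nonempty finite set $A\subset\mathbb Z^2$ that is connected by horizontal and vertical unit steps. Its *magnification* by an integer $s$ is
$$sA=\{(x,y):(\lfloor x/s\rfloor,\lfloor y/s\rfloor)\in A\}.$$
A configuration is an *$L$-rendering* of $A$ if, after a translation, it has three or four robots in each box $Lv+[0,L)^2$ with $v\in A$, and none elsewhere.

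## 4 Method Description

Triples of robots will represent symbols. Some symbols are tiles of the final pattern. The others form the tape of a temporary machine that counts the robots and carries them to their places.

### 4.1 Describing the Desired Pattern by Tiles

**Definition 4.** A *tile set* is a finite set of tiles with horizontal and vertical compatibility relations. Each tile specifies:

- the sides, at least one, on which it *requires* another tile;
- whether it has a *spare* robot;
- a *footprint*, which is a subset of $\{-21,\dots,21\}^2$.

Compatible tiles require each other. A *tiling* is a nonempty finite placement of tiles on sites of $\mathbb Z^2$ in which every requirement is met by a compatible tile, and which is connected through requirements. Its *weight* is three times the number of tiles plus the number of spares.

Throughout this section we assume a tile set with the following property.

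**Property U.** For some $N_0$, there is exactly one tiling $T_M$ of each weight $M\ge N_0$, up to translation, and there are no other tilings. The footprint of each tile of $T_M$ is the set of relative positions of the occupied sites within distance 21. Given $M$, a Turing machine lists the directions and tiles along a Hamiltonian path of $T_M$, starting at a westmost site, in space $O(M)$ and time polynomial in $M$.

### 4.2 Storing Labels in Local States

We use a finite set of *labels*: the tiles, and the chain labels of Sect. 4.3. Their number depends only on the tile set. Choose $g\ge4$ so that they can be numbered within $\{1,\dots,g-2\}$, and put
$$L=3g,\qquad D=18g,\qquad R=61g.$$

Write $z+d$ for the point $d$ units east of $z$. Consecutive robots in a row are *row-mates*, and their distance is a *gap*. The west and east gaps of a robot are denoted $\alpha$ and $\beta$. A gap is *open* if it exceeds $R$ or there is no row-mate on that side. Open gaps divide a row into *segments*.

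**Definition 5.** A *cell* with *center* $z$ and label $a\in\{1,\dots,g-1\}$ consists of three consecutive robots at $z-g$, $z-a$ and $z+g$. The outer two are its *posts* and the middle one is its *dial*. The *rest configuration* $X^\circ$ is obtained from $X$ by putting every dial at its center.

Distances to a cell are measured to its center. A *dial move* takes a robot whose row-mates are at $z\pm g$ from one point of $(z-g,z]$ to another. It *lights*, *relabels* or *erases* a cell. Every other move is a *shift*. Since a dial has $\alpha<g<\beta$, the following facts hold.

- A post is never a dial.
- A dial move changes neither $X^\circ$ nor any other cell.
- A robot that belongs to no cell has the same gaps in $X$ and $X^\circ$.
- A shift changes $X^\circ$ only within distance $2g$ of its endpoints.

A cell labeled by a tile is itself called a tile. Its *box* is $z+[-g,2g)\times[0,L)$, and its spare, if any, stands at $z+(0,2)$. The desired pattern $P_M$ is obtained by realizing the tile of $T_M$ at each site $v$ with center $Lv$. It has $M$ robots and is an $L$-rendering of the set of sites of $T_M$.

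### 4.3 Chains and Faults

A *chain label* is *soft* or *hard*. Soft cells are used in a single row, and hard cells are used for building. A chain label holds a tape symbol, a program state, and at most two *bonds*, called *front* and *back*.

Each bond carries a bit and an angle $\theta\in\mathbb Z_8$. A front bond points in the direction $\theta\cdot90^\circ$ from East, and a back bond points the opposite way. The two angles of a label differ by at most one. All angles of soft labels are $0$.

A front bond and a back bond *match* if their cells are at distance $L$, they point at each other, and their angles agree. The matched bond is directed forward if the two bits agree, and backward otherwise. A *chain* is a maximal set of chain cells joined by matched bonds. We add four conventions.

- Bonds are *compulsory*, except that the back bond of a soft label or the front bond of a hard label may be *optional*. A field `last` of the label is either `self` or names a compulsory bond.
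- An optional bond matches only one reserved label, its *bud*. The bud is soft or hard like its owner. It has a single bond, which is compulsory, directed to the owner, and named by `last`.
- A compulsory bond of a hard cell that points at a tile at distance $L$ counts as matched, and is directed to the tile.
- One soft label, the *seed*, has only an optional back bond and holds the initial program state. Every other chain label has a compulsory bond.

A soft cell also has a *zone condition* on $X^\circ$. An *end run of length $j$* beyond a post is a sequence of $j$ robots at successive gaps $g$, followed by a gap greater than $2g$. Its outermost robot, the *sentinel*, is also allowed to stand one unit west of its place, and is then *dipped*. The zone condition has two parts.

- *East.* If the cell has a front bond, the gap beyond its east post is $g$. Otherwise there is an end run of length 3.
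- *West.* If the cell has a back bond or is a bud, the gap beyond its west post is $g$. Otherwise there is an end run whose length $j\in\{1,2,3\}$ is recorded in the label.

The *current state* of a chain cell is the program state written in the cell that its field `last` designates.

**Definition 6.** A cell is *faulty* in any of the following cases.

- **F1:** Its label is not in use.
- **F2:** It has an unmatched compulsory bond.
- **F3:** It has an outgoing bond that `last` does not name.
- **F4:** It is soft and its zone condition fails.
- **F5:** It is soft and bonded to a hard cell, unless it has no outgoing bond and its current state belongs to Stage 4 below.
- **F6:** It is a tile, and its spare is missing from $X^\circ$, or a site that it requires holds neither a compatible tile nor a hard cell.

A *head* is a chain cell that is not faulty and has no outgoing bond.

These properties depend only on $X$ within distance $9g$ of the cell.

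### 4.4 The Program of a Head

A *step* of a head is a relabeling that writes a new state. The step either sets `last` to `self`, or *passes*, which means that it flips the bit of one bond and names that bond in `last`. By F3, the receiving cell reads its current state from the sender. We therefore regard a head as a finite automaton that walks along its chain.

A head may also wait, or *give up* by erasing its cell. It gives up whenever the labels it reads do not fit the program, or the prescribed label would violate Sect. 4.3. In particular, it must be soft in Stages 1–4 and hard in Stage 5. It waits only where this is stated.

**Stage 1 (spread).** The head has an optional back bond. If the bud is present, the head makes the bond compulsory and passes to the bud, where it adds a new optional back bond. Otherwise, if the head is not the seed and $X^\circ$ shows an end run of length $j\le3$ to its west, it drops the optional bond, records $j$, and enters Stage 2. Otherwise it waits.

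**Stage 2 (compute).** A chain of $m$ cells and its end runs contain $n=3m+3+j$ robots. Using the chain as a tape, the head runs the machine of Property U on $n$ and writes down the roles needed in Stage 5.

The simulation is clocked. Every cell has one bit on each of $k$ tracks, and all bits are set at the start of the stage. Before each simulated step, the head finds the lowest track that has a set bit, clears one bit there, and sets all bits on lower tracks. This and the simulated step take a bounded number of sweeps along the chain. When the machine halts, or runs out of tape or set bits, the head walks to the west end and enters Stage 3. The tape alphabet and $k$ are chosen so that the computation finishes for all large $n$.

**Stage 3 (roll call).** A robot has a *clean view* if all robots that it sees are in its own row, and consecutive ones are less than $2g$ apart. Every step of this stage waits until the dial has a clean view.

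To *call* a sentinel, the head waits until it is not dipped and steps into an *asking* state. It then waits until the sentinel is dipped, steps out of the asking state, and waits until it is no longer dipped. The head calls the west sentinel, passes from cell to cell to the east end, and calls the east sentinel. Its first step at the east end is the step into the asking state.

**Stage 4 (harden).** The head walks to the west end and makes every cell hard.

**Stage 5 (build).** Let $v_1,v_2,\dots$ be the Hamiltonian path of $T_n$. The east end run occupies the site just east of the chain, which will be $v_1$. The other $n-3$ robots have *roles*. From west to east, they are to become the spare of $v_1$ if it has one, the three robots of $v_2$, the spare of $v_2$ if it has one, and so on.

A role gives a target point relative to the front cell of the chain. The three targets for a site with center $z$ are $z-g$, $z$ and $z+g$, and the third role also names the tile. Each cell stores the roles of its own robots, and the east cell also stores the tile of $v_1$. The head starts with the roles of the west end run in hand.

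To *annex* a site, the head adds an optional front bond, awaits the bud, makes the bond compulsory, passes to the bud, and stores the tile there. Annexed cells are *new*, and the others are *old*. The *pocket* of a cell with center $z$ is $z+(0,1)$. The head walks to the front, annexes $v_1$, and then repeats the following round.

1. It walks to the back end.
2. If it has no role in hand and this cell is new, it takes the stored tile as its label, which ends the program. If it has no role in hand and the cell is old, it takes the cell's three roles, passes forward, and drops the bond. The abandoned cell becomes faulty and will be erased.
3. With $i$ roles in hand and center $z$, it *orders* the robot at $z-(i+1)g$ into its pocket. Until it reaches the front, it orders that robot from its own pocket to the next pocket and passes forward.
4. It orders the robot to its target and discards the role. If this was the third robot of a site, it annexes the site.

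### 4.5 Defining a Safe State-Action Relation

An order is a state of a hard head that names a source $s$ and a target $t$, both within distance $4g$. It is *completed* if $s$ is free and $t$ is occupied, and the head then takes its next step. The *escape* from $s$ is the unit move North if $s$ is the pocket, and West otherwise. An order is *feasible* if all of the following hold.

- The point $s$ holds a robot that is not a dial.
- The point $t$ is free and can be reached from $s$ through free points within distance $2L$ of the head.
- Neither the move to $t$ nor the escape, if its destination is free, creates or destroys a cell.
- All other cells within distance $D$ of the head are hard, and none is a head.

The head waits on a feasible order, and gives up on one that is neither completed nor feasible. A hard head that awaits an absent bud gives up unless a robot with $\alpha=\beta=g$ stands at the center of that site.

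A robot is *redundant* if each of its neighbors is within distance $R$ of some other robot that stands within distance $2L$ of it. A robot is *strange* to a tile if it lies in no box of the tile's footprint, or lies in the tile's own box without being one of its robots.

Each robot follows the first rule below that gives it a move. Ties within a rule are broken in a fixed order.

- **R1 (erase).** The dial of a faulty cell erases it.

*R2–R9 are suspended for robots within distance $D$ of a faulty cell.*

- **R2 (run).** The dial of a head steps or gives up as the program prescribes.
- **R3 (seal).** The dial of a hard cell that is bonded to a tile takes the stored tile as its label. If none is stored, it erases the cell.
- **R4 (obey).** The robot at the source of a feasible order moves to the target if it is redundant, and escapes otherwise. A robot with $\alpha=\beta=g$ lights the bud that a hard head awaits at its position.
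- **R5 (alarm).** The dial of a tile erases it on seeing a strange robot. If the west post, east post or spare sees a strange robot, it moves one unit West, East or North respectively. It does so only if the destination is free, no cell is created, and no chain cell is within distance $D$.

*R6–R9 are also suspended for robots within distance $D$ of a hard cell or a tile.*

- **R6 (descend).** A robot that sees a robot in a lower row and none in a higher row moves one unit South if that point is free. Otherwise it moves South-East if that point is free.
- **R7 (space).** A robot that is not a dial moves one unit East in three cases:
  - neither gap is open, $\alpha\le g\le\beta$, and $\alpha<\beta$;
  - only $\beta$ is open, and $\alpha<g$;
  - only $\alpha$ is open, $\beta>g$, and the westmost column of its view is empty.

  Such a move is a *return* if the mover is an end of its segment and its gap becomes $g$. As an exception, the sentinel of an asking head makes no return. We then say that it is *held*.
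- **R8 (light).** A robot with $\alpha=\beta=g$ lights the seed, or the bud that a soft head awaits at its position, if the resulting cell is not faulty.
- **R9 (dip).** The sentinel of an asking head moves one unit West if it is not dipped, has a clean view, and its end run contains no dial.

A robot that dips is an end of its segment and belongs to no cell. Dips and returns therefore neither create nor destroy cells. Posts never move by R7, so R7 destroys no cell.

**Proposition 1.** *R1–R9 define a safe deterministic controller of range $R$. More precisely, each move has a set of* witnesses *within distance $2L$ of the mover, such that every neighbor lost by the mover is a neighbor of a witness.*

*Proof.* The rules refer only to the mover's own view and to the status of cells within distance $D+4g$. Since $D+13g<R$, they are functions of the local state. The witnesses are as follows.

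- A horizontal move loses neighbors only on its trailing side, and any nearby robot of the same row on that side sees them all. For a dial move this witness is a post. For R7 and R9 it is the row-mate, at distance at most $g$, unless that side is open, in which case the rule ensures that nothing is lost. For an alarm by a post it is the dial. For a westward escape it is the west post of the head.
- A northward move loses only the bottom row of the view. The two posts of the tile or head see that row.
- A move South loses nothing. For a move South-East, the robot directly below sees all former neighbors.
- A move to the target of an order has witnesses by redundancy.

If the destination of an escape is occupied, its occupant and the posts of the head make the mover redundant. Hence an escape is only attempted into a free point. Moves have length at most $4g$, so the witnesses remain neighbors of the mover. ∎

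### 4.6 Proof of Convergence

We first show that chains are paths and cannot be assembled by accident.

**Lemma 1.** *No chain is closed.*

*Proof.* The centers of a closed chain would form a simple lattice polygon. By the theorem on turning tangents, its quarter turns sum to $\pm4$. Each turn is also the difference of two consecutive bond angles, and these differences sum to $0$ in $\mathbb Z_8$. This is a contradiction. ∎

**Lemma 2.** *The following hold in every execution.*

*(a) A faulty cell stays faulty until it is erased.*

*(b) A cell created by a shift is faulty, or is a seed, or is the bud of a soft cell.*

*(c) Chains grow only by buds, and a compulsory bond that is unmatched is never matched later. Every head descends by passes either from a head of the initial configuration or from a seed created later.*

*Proof.* (a) Only R1 applies within distance $D$ of the cell, and more distant robots cannot affect its status. Erasing another cell preserves $X^\circ$. It repairs none of F1, F2, F4 and F6, and it can remove F3 or F5 only by causing F2.

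(b) The only shifts that create cells are the unit moves of R6 and R7. Let such a move create $K$. No cell had the same center before, since these rules never move a dial within its cell.

Let $K'$ be a cell at one of the four adjacent sites after the move. The intervals spanned by $K$ and $K'$ are at least $g$ apart, so the move did not change $K'$. Since the move was not suspended, $K'$ was soft and not faulty. Any bond of $K'$ that points at $K$ was therefore optional. Thus $K$ has a matched bond only if it is a bud, and it has no adjacent tile or hard cell. Unless $K$ is a seed or such a bud, it violates F1, F2 or F6.

(c) Next to an unmatched compulsory bond, only erasures occur. Steps add only optional bonds, and lighting creates only seeds and buds. Together with the proof of (b), this gives the first sentence. A cell with an outgoing bond can become a head only if its partner reverses that bond, which is a pass. ∎

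We call the two kinds of head in (c) *initial* and *genuine*. A genuine head meets only buds and labels that it wrote itself. It therefore follows the program faithfully and never gives up in Stages 1–4, although a fault may stop it.

Next we show that the swarm cannot come to rest in a wrong pattern.

**Lemma 3.** *For $N\ge\max(N_0,10)$, the static connected configurations of $N$ robots are exactly the translates of $P_N$.*

*Proof.* In $P_N$, every gap smaller than $g$ is the first gap of a tile, so the tiles are the only cells. None is faulty, no tile robot sees a strange robot, and R6–R9 are suspended. Hence $P_N$ is static.

Conversely, let $X$ be static and connected. By R1, it has no faulty cell. There are three cases.

*Case 1: there is a hard cell.* Follow outgoing bonds from it. By Lemma 1, we reach a hard cell bonded to a tile, a hard head, or a soft cell bonded to a hard cell. In the first case R3 applies. In the second, R2 or R4 applies. In the third, F5 shows that the soft cell is a head in Stage 4, which does not wait. So this case is impossible.

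*Case 2: there is a tile but no hard cell.* By F6, the tiles reachable from it through requirements form a tiling $T_M$. No dial of this tiling sees a strange robot. Every spare is present in $X$, since otherwise its place would be the center of a cell with strange posts. The boxes of the tiling thus contain exactly a translate $Y$ of $P_M$.

Suppose that $X\ne Y$. Some robot $p\in Y$ sees a robot outside $Y$, which is strange because the footprints are correct. So $p$ is a post or a spare. Its dial sees only $Y$, so its alarm has a free destination and no chain cell is within distance $D$.

The alarm also creates no cell. A spare enters a locally empty row. For a post, each pair of consecutive gaps affected by the move either starts with a gap greater than $g$ or has a sum other than $2g$. Hence $p$ is active, a contradiction. So $X=Y$ and $M=N$.

*Case 3: all cells, if any, are soft.* Consider a maximal sequence of consecutive gaps of $X^\circ$ that are smaller than $g$. By the zone conditions, the robot at its east end belongs to no cell. R7 applies to it unless it is a held east sentinel, and then the sequence is the single gap $g-1$. Since labels in use are at most $g-2$, no gap of $X$ equals 1.

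If $X$ occupied several rows, some robot of the top row would see a lower robot. One of its two destinations in R6 would be free. Hence $X$ is a single segment.

Suppose that $X^\circ$ has a gap greater than $g$ between two robots, other than that of a held sentinel. Take the westmost one. By the zone conditions, the robot at its west end belongs to no cell, and its west gap is $g$ or open. So R7 applies, which is impossible.

It follows that all views are clean. An asking head with a dipped sentinel would now step, so no sentinel is held. All gaps within $X^\circ$ therefore equal $g$.

If there is no cell, R8 lights a seed. Otherwise, the zone condition puts the front dial of every chain at the fifth robot from the east. So there is exactly one chain, and it has a head. This head must be waiting in Stage 1 or Stage 3.

In Stage 3, it can only be waiting for a dip, and R9 applies. In Stage 1, R8 lights the bud if at least four robots lie west of the cell. If fewer do, they form an end run. The head is then not the seed, as $N\ge10$, so it steps. This case is also impossible. ∎

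The next lemma is the central one. The robots take their turns in the roll call at different times, while the rest of the swarm moves freely. Nevertheless, a completed roll call proves that no other robot exists anywhere.

**Lemma 4.** *Let $N$ be large. If a genuine head completes Stage 4, the execution ends in a translate of $P_N$ after $O(N^2)$ further moves.*

*Proof.* Let $c_1,\dots,c_m$ be the dials of its chain from west to east. Let $c_0$ and $c_{m+1}$ be the sentinels.

Every cell of the chain takes a step in Stage 4. By Lemma 2, none was faulty during Stage 3. Throughout that stage, the zone conditions thus prescribe $X^\circ$ between the sentinels, up to dips, with a gap greater than $2g$ beyond each sentinel. No robot enters or leaves this stretch. Let $W$ be its set of robots.

A sentinel can become dipped only by R9. Indeed, its outer gap excludes a dial move, and the shifts of R4 and R5 do not occur near soft cells. We can therefore define times $t_0<t_1<\dots<t_{m+1}$ as follows. The time $t_0$ is that of the first dip of $c_0$ after the head starts asking it, and $t_i$ is that of the first move of $c_i$ after $t_{i-1}$. The move at $t_i$ is a dip or a step of Stage 3, so $c_i$ has a clean view just before it. At that moment, $c_i$ sees only robots of $W$.

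For $0\le i\le m$, let $C_i$ consist of the robots of $W$ west of $c_{i+1}$, and let $C_{-1}=\emptyset$. We claim that
$$X\setminus C_i\ \text{ is connected from just before } t_i \text{ until just before } t_{i+1}. \tag{1}$$

Just before $t_i$, the set $X\setminus C_{i-1}$ is connected, by induction or by safety. Remove from it the robots from $c_i$ up to, but not including, $c_{i+1}$. Each neighbor of a removed robot is within range of $c_i$ or of $c_{i+1}$. A remaining robot within range of $c_i$ lies in $W$ and is not west of $c_{i+1}$, so it is also within range of $c_{i+1}$. Every path through removed robots can thus be rerouted through $c_{i+1}$, and $X\setminus C_i$ is connected.

Moves within $C_i$ do not affect this. Consider a move by a robot outside $C_i$ before $t_{i+1}$. By Proposition 1, it suffices to show that no witness lies in $C_i$.

- For a dial move, R7 or R9, the witness is a row-mate at distance less than $2g$. The only robot outside $C_i$ with such a row-mate in $C_i$ is $c_{i+1}$, which does not move.
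- A move South-East with a witness in $C_i$ would enter the stretch.
- For a shift by R4, the witnesses are within distance $10g$ of the ordering head. For a shift by R5, they are within distance $2g$ of the mover. Each robot of $W$ is within distance $5g$ of a soft cell, so a witness in $C_i$ would forbid the shift.

This proves (1). Just before $t_{m+1}$, the robot $c_{m+1}$ has no neighbor in the connected set $X\setminus C_m$. Hence $X=W$, and Stage 2 was run with $n=N$. The end runs contained no dial when their sentinels dipped, and no rule creates one there afterwards. At the end of Stage 4, the swarm therefore consists of this hard chain and its two end runs, with no sentinel dipped.

From now on R6–R9 are suspended everywhere. We check that Stage 5 runs as described. Its sites do not meet the old chain, because $v_1$ is westmost. No order or escape would create or destroy a cell: robots are placed on vacant sites at multiples of $g$, the pocket rows hold at most one robot, and spares in one row are at least $L$ apart. No two robots are horizontally adjacent, so free paths exist. Every order is therefore feasible.

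Every ordered robot is also redundant. One taken from the back is the westmost robot of the swarm, and the west post of the head sees all its neighbors. For a robot in a pocket, the two posts see all its neighbors except those exactly $R+1$ rows above the cell. That row is empty, since $R+1\equiv g+1\pmod L$ and all occupied rows are congruent to $0$, $1$ or $2$ modulo $L$.

After $N-3$ rounds of $O(N)$ moves, all robots are in their boxes. The head turns $v_1$ into a tile, and R3 converts the other cells in order. During this conversion no cell is faulty and no robot sees a strange robot. The result is a translate of $P_N$. ∎

It remains to bound the work that is done before such a roll call.

**Lemma 5.** *Every head, whatever its state and tape, takes at most polynomially many steps in $N$ outside Stage 1.*

*Proof.* A head never returns to an earlier stage. By Lemmas 1 and 2, a sweep visits at most $N$ cells. In Stage 2, each complete clock update lexicographically decreases the vector of numbers of set bits, read from the highest track. There are thus at most $(N+1)^k$ such updates. Stages 3 and 4 take $O(N)$ steps.

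In Stage 5, every round but the last uses up a role. The head holds at most three roles, obtains more only by discarding an old cell, and creates no old cell. This stage therefore has $O(N)$ rounds. ∎

**Lemma 6.** *An initial part of an execution in which no genuine head completes Stage 4 has length at most polynomial in $N$.*

*Proof.* Call a shift *major* unless it is a dip or a return. We bound the kinds of move in turn.

*1. Shifts by R4.* Only initial heads give orders. There are at most $N$ of them, so Lemma 5 bounds the number of orders.

Each order causes at most one shift. After that shift its source $s$ is not in $X^\circ$, and it must re-enter $X^\circ$ before the order is feasible again. This needs another shift with an endpoint within distance $2g$ of $s$. While the ordering head exists, shifts by R5, R6, R7 and R9 are excluded there, and no order of another head that reaches this close is feasible.

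*2. Shifts by R5.* Each destroys a tile that was not faulty, or makes it faulty. By Lemma 2, such a tile was present initially or came from a hard cell that was not faulty. The chain of a genuine head yields no tile before Stage 5. The hard cell was therefore present initially, or was hardened by an initial head, or was lit as the bud of one. A hard bud persists as long as its owner is unchanged, so at most one is lit between two steps of the owner. Lemma 5 now gives a polynomial bound.

*3. Descents.* Between the shifts counted so far, no robot rises, and no robot moves below the lowest occupied row. The swarm has height at most $RN$. Each such interval thus contains at most $RN^2$ descents.

*4. Major shifts by R7.* Between the shifts counted so far, each row keeps its robots and their order. No segment splits, so segments merge fewer than $N$ times. Consider one segment between merges.

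Define the *level* of its $i$-th robot from the west as $x_i-gi$, where $x_i$ is its abscissa in $X^\circ$. The levels initially lie in an interval of length $RN$. A shift by R7 raises the mover's level by one, to at most the level of a row-mate. If it creates a cell, the level of the new dial rises to that of its posts. So the maximum level never increases.

Only a dip lowers a level. It puts an end robot one level below its row-mate. That row-mate is not an end, so its level never falls. A major shift of an end robot leaves it at least one level below its row-mate, so later dips cannot undo it. Every major shift is therefore a permanent gain of one level for the mover. There are at most $RN^2$ of them between merges.

The total number of major shifts is now polynomially bounded.

*5. Genuine heads.* A dip or return switches the end gap of a segment between $g$ and $g\pm1$. This violates no zone condition. For a return, a valid zone can involve the old gap only as that of a dipped sentinel. For a dip, the end run contains no dial, so the only zones that involve the gap are end runs with this same sentinel.

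Dial moves in other cells do not affect zones either, and a genuine head causes no fault in Stages 1–4. Its chain therefore stays whole and free of faults until a major shift occurs within distance $D$ of one of its cells. One shift is that close to a bounded number of cells, and at most $N$ chains exist at the end. So the number of genuine heads is polynomially bounded.

*6. The remaining moves.* Between major shifts, a head takes $O(N)$ steps in Stage 1, since it advances west along its row. Together with Lemma 5, this bounds all steps.

A head obtains a second dip or a second bud without stepping only if a major shift removed the first. This bounds the dips and the lighting of buds. Each robot returns at most once between consecutive moves that are dips or major shifts.

Finally, every cell is present initially, or is lit as a seed or bud, or is one of boundedly many created by a major shift. Each cell is sealed at most once and erased at most once. ∎

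**Theorem 1.** *For every tile set with Property U, there are a constant $c$ and a safe deterministic controller of constant range that forms $P_N$ within $N^c$ moves for all large $N$.*

*Proof.* Take the controller of Proposition 1 and any execution from a connected configuration. By Lemma 6, within polynomially many moves the execution ends or a genuine head completes Stage 4. Lemma 3 covers the first case, and Lemma 4 covers the second. ∎

## 5 Making the emergent pattern unique

We now construct tile sets with Property U. The pattern is divided into square blocks. Each block carries its own coordinates and a claimed population $M$, and verifies its place in the pattern for $M$ robots. The spares then make the true population equal to $M$.

Fix a sufficiently small absolute constant $\delta\in(0,1/10]$. A sequence of polyominoes $(A_N)$ is *explicit* if a multi-tape Turing machine, given $N$ in binary, lists $A_N$ within $N^\delta$ steps for all large $N$.

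**Lemma 7.** *For every explicit sequence there is a tile set with Property U in which $T_M$ occupies a magnification of $A_M$.*

*Proof.* Translate $A_M$ so that its least coordinates are zero. Put $a=|A_M|$ and $w=2\lceil M^{1/10}\rceil$. Let $q$ be the largest integer with $3aq^2w^2\le M$. Then $q=\Omega(M^{0.35})$, so $q\ge9w^2$ for large $M$. It follows that
$$\rho:=M-3aq^2w^2<3a(2q+1)w^2\le aq^2. \tag{2}$$
We use one $w\times w$ block for each of the $aq^2$ points of $qA_M$. Order the blocks by their point of $A_M$, and then by their offset within its magnification. By (2), we can give one spare to each of the first $\rho$ blocks. The total weight is then exactly $M$.

The *word* of block $(x,y)$ has four tracks, holding $M$, $x$, $y$ and $w-1$. Each is written with as many binary digits as $M$, and the word is padded with blanks.

Let $V$ be a deterministic one-tape machine that accepts exactly these words for $M\ge N_0$. We take $N_0$ to be a power of two, so that this last test is a length check. The accepting state reports which of the eight surrounding blocks exist, and whether this block has a spare. On accepted words, $V$ runs in time polynomial in $M^\delta+\log M$, with an absolute exponent. We choose $\delta$ and then $N_0$ so that this time is less than $w$, and so that $w>21$.

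The tiles have five layers. Each is enforced by constraints on adjacent tiles.

1. *Frame.* Flags mark the four sides of a block. Horizontally adjacent tiles agree on the top and bottom flags, and vertically adjacent tiles agree on the left and right flags. Across each unflagged side a tile requires another tile, and flagged sides meet only flagged sides. A finite tiling thus splits into rectangles. A diagonal signal from the bottom-left corner must end at the top-right corner, which makes them squares. Each tile records its distances to the four sides, capped at 22.
2. *Word.* Each tile has one symbol that is constant along its column in the block, and one that is constant along its row. They agree on the diagonal, and blanks are followed only by blanks. The same word thus appears on all four sides.
3. *Size.* The bottom row holds the fourth number of the word. Each later row holds one less, as checked by borrow bits without underflow. The top row holds zero.
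4. *Computation.* The rows form the standard space-time tiling of $V$ on the word, with a halted configuration repeated upward. The top row must be accepting. Its report must equal a record that is constant over the block. This record determines which whole sides require adjacent tiles, and whether the bottom-left tile has a spare. With the capped distances, it also determines every footprint.
5. *Coordinates.* By the frame rules, blocks that require each other share a full side. Carry bits along this side check that their words agree, except that $x$ increases by one eastward and $y$ increases by one northward.

For each $M\ge N_0$, the intended blocks form a tiling $T_M$. Conversely, take any tiling. Every block has an accepted word, and this word determines its size and all its tiles. By connectivity, all blocks carry the same $M$, and their coordinates agree with their relative positions. Their coordinates form a nonempty subset of $qA_M$ that is closed under adjacency in $qA_M$. This subset is all of $qA_M$, so the tiling is $T_M$. It occupies $(qw)A_M$, and its footprints are correct.

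Since $w$ is even, the sites split into $2\times2$ squares. Walking around a spanning tree of these squares gives a Hamiltonian cycle (Gabriely and Rimon 2001), which we cut at a westmost site. A depth-first search needs a bounded number of bits per square, and any tile can be recomputed in space $O(w^2)$. The path and its tiles can therefore be listed in space $O(M)$ and polynomial time. ∎

Combining Lemma 7 with Theorem 1 gives our formation result.

**Theorem 2.** *For every explicit sequence $(A_N)$, there are constants $L,R,c$ and a safe deterministic controller of range $R$ that, for all large $N$, forms an $L$-rendering of a magnification of $A_N$ within $N^c$ moves.*

## 6 Which shapes can emerge

### 6.1 Limit Shapes

For a compact set $S$ with more than one point, let $\widehat S$ be the translated and scaled copy that has least coordinates zero and diameter one. This operation is continuous in the Hausdorff distance.

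**Definition 7.** Let $K=\widehat K$ be compact. It is the *limit shape* of a controller if the controller forms some pattern $P_N$ for every large $N$, and $\widehat{P_N}\to K$ in the Hausdorff distance. It is *limit-computable* if an algorithm lists finite sets $F_1,F_2,\dots\subset\mathbb Q^2$ that converge to $K$. No bound on the rate of convergence is required.

**Theorem 3.** *For a compact set $K=\widehat K$, the following are equivalent.*

1. *$K$ is the limit shape of a safe controller of some finite range.*
2. *$K$ is connected and limit-computable.*
3. *$K$ is the limit shape of a safe deterministic controller of some finite range that, for all large $N$, forms its pattern within polynomially many moves.*

*Proof.* Clearly 3 implies 1.

Assume 1. Up to translation, $P_N$ is the only static connected configuration of $N$ robots, since it could not be reached from another one. The controller is a finite table, and there are finitely many connected configurations up to translation. So $P_N$ can be found by exhaustive search, and $K$ is limit-computable.

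The diameter of $P_N$ is at least $\sqrt N-1$. Hence $\widehat{P_N}$ is connected by steps whose length tends to zero. Its limit cannot split into two nonempty compact parts at positive distance. This proves 2.

Assume 2, and let $\varepsilon_i$ be the Hausdorff distance from $F_i$ to $K$. Let $r_i$ be the least positive multiple of $1/i$ for which
$$B_i=\{p\in\mathbb Z^2:\operatorname{dist}(p/i,F_i)\le r_i\}$$
is a polyomino. Both $r_i$ and $B_i$ are computable. Since $K$ is connected, $F_i$ is connected by steps of length at most $2\varepsilon_i$. For a radius of at least $2\varepsilon_i+1/i$, the lattice rectangles around the two ends of such a step intersect. Hence $r_i\le2\varepsilon_i+2/i$, and $B_i/i\to K$.

To define $A_N$, enumerate $B_1,B_2,\dots$ for $\lfloor\log_2N\rfloor$ steps. Take the last completed set $B_{i(N)}$, or a single point if there is none. This sequence is explicit, and $i(N)\to\infty$. Theorem 2 gives patterns $P_N$ which, after translation and scaling, lie within Hausdorff distance $1/i(N)$ of $B_{i(N)}/i(N)$. This proves 3. ∎

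For example, a disc, an annulus, the Koch curve and the Sierpiński carpet are all limit shapes.

### 6.2 One Controller for All Polyominoes

There are finitely many tables of each range, so the range in Theorem 3 has to depend on $K$. If we may choose the number of robots, one table suffices.

Fix a universal Turing machine $U$ with polynomial simulation overhead. The time-bounded complexity $\mathrm{Kt}(A)$ of Levin (1984) is the minimum of $|p|+\log_2t$ over programs $p$ for which $U$ lists a translate of $A$ and halts within $t$ steps.

**Theorem 4.** *There are absolute constants $L,R,c$ and one safe deterministic controller of range $R$ with the following property. For every polyomino $A$, there is an infinite arithmetic progression of sizes $N$, starting at $2^{O(\mathrm{Kt}(A))}$, for which the controller forms an $L$-rendering of a magnification of $A$ within $N^c$ moves.*

*Conversely, fix any controller and any constants $L,c$. If it forms such a rendering with $N$ robots within $N^c$ moves, then $N\ge2^{\Omega(\mathrm{Kt}(A))}$.*

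*Proof.* Read the binary digits of $N$ from the least significant end, and parse a prefix as $1^{|p|}0p$. Run $U$ on $p$ for $N^{\delta'}$ steps. If it halts with a polyomino, let this be $A_N$. Otherwise let $A_N$ be a point. For a small enough rational constant $\delta'>0$, the sequence is explicit, and Theorem 2 gives the controller.

Let $p$ and $t$ attain $\mathrm{Kt}(A)$. Then $A_N$ is a translate of $A$ for all $N\ge t^{1/\delta'}$ in one residue class modulo $2^{2|p|+1}$. The least such $N$ that also exceeds the fixed threshold of Theorem 2 is $2^{O(\mathrm{Kt}(A))}$.

For the converse, the number $N$, the magnification factor and the alignment of the boxes take $O(\log N)$ bits. Given these, we can simulate the controller from a row of $N$ robots and read off $A$ in time polynomial in $N$. Hence $\mathrm{Kt}(A)=O(\log N)$. ∎

## 7 Discussion

### 7.1 Uniqueness and State Explosion

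Coppola et al. (2018) identified the uniqueness of the static configuration as the key requirement, and its verification as a source of state explosion. Here uniqueness holds by construction for all large swarm sizes at once. The same requirement explains the boundary in Theorem 3, since a unique static configuration can be found by search.

### 7.2 Self-Repair

No memory has to be initialized, so every connected configuration is a valid start. Robots may be displaced, added or removed at any moment. If the swarm remains connected and large enough, it converges to the pattern for its new size. The head is only a temporary arrangement of robots, and it does not survive in the final pattern.

### 7.3 Limitations

The range $R$ is proportional to the number of labels, which is far too large for present hardware. Moves have length up to $4g$. This is a small fraction of the range, but more than one grid unit. The exponent of the move bound has not been optimized, and nothing is claimed for small swarms. The proofs use the common compass, exact sensing and sequential motion.

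## 8 Conclusion and Future Work

For grid robots that share a compass, sense exactly, and move one at a time, the lack of memory and messages does not restrict the macroscopic shape beyond connectivity and limit-computability. Every such shape is reached by a deterministic controller of constant range, safely and in polynomially many moves, from every connected start of a large swarm.

Several questions remain. What is the smallest range that admits a universal controller, and do unit moves suffice? A stretched row needs $\Omega(N^2)$ moves to contract into a pattern of diameter $o(N)$; can this bound be met from every start? It is also open whether the characterization survives without a compass, with simultaneous moves, or under persistent sensor errors.
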